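\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Pf}{P_{\rm full}}

\begin{document}
\title{Sharp Measurement Bounds for Sequential Target Detection in Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many projections are needed to identify a target from an arbitrary known dictionary when each projection may depend on the earlier outcomes. The target strength is known, and a Gaussian background of known covariance stays fixed during the measurements. Suppose there are $m$ targets in $\R^N$, separated by at least $d$ after whitening, and put $n=\min(m,N)$ and $\rho=d^2/(2n)$. Fix the error probability $\delta$ and $\epsilon>0$, and let $m\to\infty$ with $\log m=o(N)$ and $d^2\ge(4+\epsilon)\log m$. If $m\le N$ or $m/N\to\infty$, the worst-case number of measurements is
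\[
(1+o(1))\,\frac{2\log\big(m/(n\delta)\big)}{\log(1+\rho)}
+\log_{3/2}\Big(1+\frac{\log n}{\log(2+\rho)}\Big)+O(1).
\]
In the remaining range of $m/N$ we determine the first term up to a constant factor. Fixed projections need order $\log m/\log(1+\rho)$ measurements, so sequential sensing effectively divides the dictionary size by the dimension. The upper bound holds for every dictionary and is attained in polynomial time. The lower bound holds for all adaptive strategies.
\end{abstract}

\section{Introduction}

A compressive imager can decide which of $m$ known targets is present without forming an image. With random projections, the number of measurements needed grows like $\log m$ \cite{haupt}. Krishnamurthy, Willett and Raginsky \cite{kwr} extended this guarantee to targets in a colored Gaussian background. The background is costly because it is projected along with the target: $K$ random projections of an $N$-dimensional signal retain only a fraction $K/N$ of the signal-to-noise ratio. This loss is called noise folding \cite{folding}.

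As noted in \cite{kwr}, micromirror devices allow the projections to be changed easily. Such a device could choose each projection after seeing the previous outcomes. This is known to help greatly when the targets are coordinate vectors, because the sensor can discard coordinates together with their noise. A library of spectra need not have any coordinate structure, and it may have more entries than bands. We ask how much sequential sensing can be guaranteed to gain for an arbitrary dictionary.

\subsection{Problem formulation}

Let $f^{(1)},\dots,f^{(m)}\in\R^N$ be a known dictionary, and let the index $J$ of the target have a known prior $p$. At one location the sensor records
\begin{equation}\label{eq:model}
z_t=\ip{\phi_t}{\alpha f^{(J)}+b}+w_t,\qquad t=1,\dots,K,
\end{equation}
where
\begin{itemize}
\item $\alpha>0$ is the known target strength;
\item $b\sim\sN(0,\Sigma_b)$ is the background, which is the same for all $t$;
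\item $w_t\sim\sN(0,\sigma^2)$ is independent sensor noise;
\item the rows $\phi_t$ are orthonormal, and $\phi_t$ may depend on $z_1,\dots,z_{t-1}$ and on private randomness.
\end{itemize}
The matrix $\Sigma=\Sigma_b+\sigma^2I$ is known and nonsingular. The case $\sigma=0$ describes a sensor whose gain makes its own noise negligible. We do not normalize the targets. A \emph{policy} is a rule for choosing the rows together with a decision $\widehat J$.

\subsection{Performance metric}

Define the whitened signatures $u_j=\alpha\Sigma^{-1/2}f^{(j)}$. The dictionary has \emph{separation} $d$ if $\|u_i-u_j\|\ge d$ for all $i\ne j$. If $d_{\min}$ is the smallest distance between targets and $\lambda_{\max}=\|\Sigma_b\|$, one can always take
\[
d^2=\alpha^2d_{\min}^2/(\lambda_{\max}+\sigma^2).
\]
Let $K^*=K^*(m,N,d,\delta)$ be the least $K$ such that every dictionary with separation $d$, under every prior, admits a policy with $K$ measurements and $\PP(\widehat J\ne J)\le\delta$. We write $\Pf$ for the Bayes error when all $N$ coordinates are observed. Logarithms without a subscript are natural. Put $n=\min(m,N)$, $\rho=d^2/(2n)$, and
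\begin{equation}\label{eq:K}
K_0=\frac{2\log\big(m/(n\delta)\big)}{\log(1+\rho)},\qquad
K_1=\log_{3/2}\Big(1+\frac{\log n}{\log(2+\rho)}\Big).
\end{equation}

\subsection{Previous investigations}

The closest results concern the coordinate dictionary, where $m=N$. For $\rho\gtrsim1$, Indyk, Price and Woodruff \cite{ipw} locate the target with $O(\log\log N)$ measurements, and Price and Woodruff \cite{pw} show that this order is necessary for $\rho\asymp1$. For weak signals with independent measurement noise, order $1/\rho$ measurements are necessary \cite{cbs,acd}, and they suffice once logarithmically many are allowed \cite{mn}. These results identify orders of growth, and their algorithms rely on coordinates. Related work treats structured supports \cite{ct} and search with measurement-dependent noise \cite{lrj}.

For general hypotheses, active testing theory \cite{chernoff,nj} assumes that a measurement can be repeated with fresh noise, which a fixed background does not allow. Greedy sequential designs for mixture models are studied in \cite{duarte,bpx,enttsel}. We are not aware of earlier matching bounds on $K^*$ for general dictionaries, even up to constant factors.

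Several of our ingredients are borrowed. Shrinking the candidate set to raise the signal-to-noise ratio, with the resulting exponent $3/2$, is the idea of \cite{ipw}. Sorting targets by posterior probability in a lower bound comes from \cite{pw}, and comparison with a signal-free scene comes from \cite{cbs,acd,castro}. We also use Gallager's exponent \cite{gallager} and search by sequential likelihood ratio tests \cite{posner}.

\subsection{Contributions}

Under the assumptions stated in the abstract, this paper provides:
\begin{itemize}
\item A polynomial-time detector for every dictionary that uses $(1+o(1))K_0+K_1+O(1)$ measurements when $m\le N$ or $m/N\to\infty$. Ramsey's theorem supplies the structure that an arbitrary dictionary appears to lack.
\item A matching lower bound. For $m/N\to\infty$, it shows that a policy with full knowledge of a random dictionary gains nothing from adaptation, to first order, until about $N$ candidates remain.
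\item The exact first-order noise folding loss for dictionaries of polynomial size, including a range of compression ratios in which the loss vanishes.
\end{itemize}

\section{Whitening sequential observations}

Adaptively chosen orthonormal functionals of a standard Gaussian vector are independent standard Gaussians. Hence the sensor noise in \eqref{eq:model} can be absorbed into the background. By Gram--Schmidt, the sensor may then be regarded as evaluating $K$ arbitrary linear functionals of
\[
x=u_J+\zeta,\qquad \zeta\sim\sN(0,I_N).
\]
It is easier to design a \emph{white-noise policy}, which chooses rows $a_t$ adaptively and observes
\begin{equation}\label{eq:white}
y_t=\ip{a_t}{u_J}+\xi_t
\end{equation}
with independent $\xi_t\sim\sN(0,1)$. Its \emph{load} is $\|\sum_ta_ta_t^T\|$. The following is a sequential counterpart of the whitening construction in \cite[Theorem 1]{kwr}.

\begin{theorem}\label{thm:white}
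A white-noise policy whose load never exceeds $1$ can be simulated exactly with the same number of measurements of $x$. Conversely, every policy can be simulated by a white-noise policy of the same length whose rows are orthonormal, except that rows after the $N$th are zero.
\end{theorem}

The proof is in Appendix~\ref{app:white}.

\section{Dictionary signal detection}

\subsection{Decision rule}

The detector keeps a list of candidates and works in three stages.
\begin{enumerate}
\item \emph{Screening.} If $m\gg N$, take one batch of random projections and keep the $2N$ most probable targets. If $m\le N$ and $\rho$ is small, divide the dictionary into groups of bounded size and run sequential tests in all groups at once, until a small fraction of the targets remains. Otherwise skip this stage.
\item \emph{Contraction.} Repeatedly take random projections within the span of the differences of the current candidates, and keep the candidates that fit best. A list of size $s$ spans at most $s$ dimensions, so each reduction strengthens the next measurement.
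\item \emph{Decision.} Measure the whole span of the final list's differences. Return the member of the list that maximizes $p_j\exp(-\|x-u_j\|^2/2)$.
\end{enumerate}
If $J$ is on the final list and the uncompressed Bayes rule is correct, then so is this decision. Therefore
\begin{equation}\label{eq:final}
\PP(\widehat J\ne J)\le \Pf+\PP(J\text{ is not on the final list}).
\end{equation}

\subsection{An achievable bound on the number of measurements}

\begin{theorem}\label{thm:upper}
For $\epsilon,\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Suppose that $d^2\ge C$ and $\log m\le cN$. For every dictionary with separation $d$ and every prior, there is a policy with error at most $\Pf+\delta$ and
\[
K\le\begin{cases}(1+\epsilon)K_0+K_1+C&\text{if }m\le N\text{ or }m\ge CN,\\
CK_0+K_1+C&\text{otherwise.}\end{cases}
\]
For fixed $\epsilon,\delta$, it uses $\mathrm{poly}(m,N)$ real operations and Gaussian draws.
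\end{theorem}

The proof is in Appendix~\ref{app:upper}. The pairwise union bound of \cite{haupt,kwr} suffices for contraction. For screening it would give the wrong leading constant when $\rho$ is bounded, and we replace it by an analysis of groups of targets.

\section{Optimality of the detector}

\begin{theorem}\label{thm:lower}
For $\epsilon,\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Suppose that $m\ge C$ and $\log m\le cN$. For every $d>0$ there are a dictionary with separation $d$ and a prior for which every policy with error at most $\delta$ has
\[
K\ge\begin{cases}(1-\epsilon)K_0+K_1-C&\text{if }m\le N\text{ or }m\ge CN,\\
cK_0+K_1-C&\text{otherwise.}\end{cases}
\]
For $m\le N$ one can take equally likely orthogonal signatures of norm $d/\sqrt2$. For $m\ge CN$, equally likely signatures drawn independently from $\sN(0,(1+\epsilon/4)\rho I)$ have these properties with probability at least $1-\epsilon$.
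\end{theorem}

\begin{theorem}\label{thm:law}
For $\epsilon,\delta\in(0,1)$ there are constants $c,C>0$ such that the following holds when $m\ge C$ and $\log m\le cN$. If $d^2\le(4-\epsilon)\log m$, then $K^*=\infty$. If $d^2\ge(4+\epsilon)\log m$, then
\[
|K^*-K_0-K_1|\le\epsilon K_0+C\qquad\text{for }m\le N\text{ or }m\ge CN,
\]
and $cK_0-C\le K^*-K_1\le CK_0+C$ for $N<m<CN$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:law}. For fixed $\delta$, and under the hypotheses of these theorems, we obtain the following consequences.
\begin{enumerate}
\item \emph{The gain over fixed projections.} The dictionaries named in Theorem~\ref{thm:lower} can be taken to satisfy $\|m^{-1}\sum_ju_ju_j^T\|\le(1+\epsilon)\rho$. By Fano's inequality, fixed projections then need
\begin{equation}\label{eq:fano}
K\ge\frac{2(1-\delta)\log m-2\log2}{\log(1+(1+\epsilon)\rho)}.
\end{equation}
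Sequential sensing replaces $\log m$ by $\log(m/(n\delta))$, at the additive cost $K_1$.

\item \emph{Weak background.} The guarantee $K=O(\log m)$ in \cite[Theorem 3]{kwr} applies when $\lambda_{\max}\lesssim K/N$ and $\alpha^2d_{\min}^2\gtrsim K$. With negligible sensor noise this gives $d^2\gtrsim N$. For every dictionary with $m\le N$, it then suffices to take $\log_{3/2}\log m+O(1)$ sequential measurements. For $\rho\asymp1$ this is optimal up to the additive constant.

\item \emph{Strong background.} If $m\le N$, $d^2\ge(4+\epsilon)\log m$ and $d^2=o(m/\log\log m)$, then
\[
K^*=(4+o(1))\,\frac{m\log(1/\delta)}{d^2}.
\]
To first order, no dictionary is harder than an orthogonal one.

\item \emph{Noise folding.} Let $m=\lfloor N^g\rfloor$ with $g>1$, and allow $\kappa N$ measurements with $0<\kappa<1$. As $N\to\infty$, the threshold for detection in every dictionary is
\[
d^2=4\log m\cdot\max\Big\{1,\ \frac{1-1/g}{\kappa}\Big\}.
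\]
The first factor is the uncompressed threshold. Thus there is no first-order loss if and only if $\kappa\ge1-1/g$. By \eqref{eq:fano}, fixed projections lose a factor of at least $(1-\delta)/\kappa$.

\item \emph{False discoveries.} Suppose that independent locations with known strengths are each sensed with error at most $\delta<1-p_{\max}$, where $p_{\max}=\max_jp_j$. At each location, $\PP(J=j\mid\widehat J\ne j)\le\delta/(1-p_{\max}-\delta)$. Conditioning on the set of rejections, as in \cite[Theorem 2]{kwr}, gives the same bound on the worst-case positive false discovery rate defined there.
\end{enumerate}

\section{Conclusion}

For dictionaries of subexponential size, the worst-case cost of sequential detection has two parts. The term $K_0$ pays for reducing the candidates to fewer than the dimension, and the doubly logarithmic term $K_1$ pays for the rest. We have not determined the leading constant when $m/N$ stays bounded and exceeds $1$. The constants obtained from Ramsey's theorem are large, so the sharp bounds should be read asymptotically. Unknown target strengths and anomalous targets are not treated here.

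\appendix

\section{Proof of Theorem~\ref{thm:white}}\label{app:white}

Let $A_t$ have rows $a_1,\dots,a_t$. The load bound gives $I-A_tA_t^T\succeq0$. Extending a Cholesky factorization one row at a time, we find $a_t'\in\R^K$, depending only on $a_1,\dots,a_t$, such that the vectors $(a_t,a'_t)$ are orthonormal. Draw $\zeta'\sim\sN(0,I_K)$ and put $y_t=\ip{a_t}{x}+\ip{a'_t}{\zeta'}$. Given $J$ and the policy's randomness, the noise terms are adaptively chosen orthonormal functionals of $(\zeta,\zeta')$. This gives \eqref{eq:white}.

For the converse, apply Gram--Schmidt to the functionals of $x$, and replace any redundant functional by a new orthonormal one. After $N$ rows, $x$ is known. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use these standard facts \cite{ds}. A $k\times s$ standard Gaussian matrix $G$ has $\E\|G\|\le\sqrt k+\sqrt s$, and its least singular value has mean at least $|\sqrt k-\sqrt s|$. A $1$-Lipschitz function of $G$ has variance at most $1$, and deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$. We also use $1/\rho\le1/\log(1+\rho)\le1+1/\rho$ and $\log(1+\theta\rho)\ge\theta\log(1+\rho)$ for $0\le\theta\le1$.

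All policies in this appendix are white-noise policies. A \emph{miss} is the removal of $J$ from the list. A policy about to exceed its stated load is stopped, and this counts as a miss. The lemmas hold for every fixed value of $J$.

\emph{Gaussian rows of variance $v$ on a subspace $E$} are independent $\sN(0,vP_E)$ vectors, where $P_E$ is the orthogonal projection. If $A$ has $k$ such rows and $u_j-u_J\in E$, then, as in \cite{haupt},
\begin{equation}\label{eq:pair}
\begin{split}
\PP\big(\|y-Au_j\|\le\|y-Au_J\|\big)&\le\E e^{-\|A(u_j-u_J)\|^2/8}\\
&=\big(1+v\|u_j-u_J\|^2/4\big)^{-k/2}.
\end{split}
\end{equation}

\subsection{Contraction}

\begin{lemma}\label{lem:contract}
For $\gamma\in(0,1)$ there is $C=C(\gamma)$ such that a list of size at most $s$ containing $J$ can be reduced to size $C(1+s/d^2)$, with load and miss probability at most $\gamma$, using at most
\[
C(1+s/d^2)+\log_{3/2}\Big(1+\frac{\log s}{\log(2+d^2/s)}\Big)
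\]
rows.
\end{lemma}

\begin{proof}
It suffices to obtain load $2\gamma$ and miss probability $4\gamma$. Put $D=\gamma^2d^2/72$, and let $C_1=C_1(\gamma)$ be large. We may assume that $D$ is large in terms of $\gamma$ and $C_1$, since otherwise no reduction is needed.

There are two phases, and in each the steps are numbered from $1$. At step $i$ the list has size at most $s_i$. Take $k_i\le s_i$ Gaussian rows of variance $\gamma^2/(18i^2s_i)$ on the span of its differences, and keep the $s_{i+1}$ best-fitting candidates, where
\begin{equation}\label{eq:step}
s_{i+1}\ge\frac{2i^2s_i}{\gamma}\Big(1+\frac{D}{i^2s_i}\Big)^{-k_i/2}.
\end{equation}
By \eqref{eq:pair} and Markov's inequality, the step misses with probability at most $\gamma/(2i^2)$. Its expected load is at most $\gamma^2/(2i^2)$. So each phase retains $J$ and has load at most $\gamma$, except with probability $2\gamma$.

The first phase continues while $s_i>\max(s/D,D/C_1)$. It uses
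\[
s_{i+1}=\lceil s_i/2\rceil,\qquad
k_i=\big\lceil2\log(4i^2/\gamma)\,(1+i^2s_i/D)\big\rceil,
\]
which satisfy \eqref{eq:step}. During this phase $s_i\le4s2^{-i}$, and hence $i\le\log_2(4D)$. Together with $s_i>D/C_1$, this gives $k_i\le s_i$ for large $D$. It also gives $k_i\le Ci^32^{-i}s/D$, so the phase uses $O(s/D)$ rows. If it ends with at most $s/D$ candidates, we are done.

Otherwise, start the second phase and put $B_i=D/s_i$. We have $B_1\ge\max(C_1,D/s)$. Take $k_i=1$ and $s_{i+1}=\lceil2i^3s_i/(\gamma\sqrt{B_i})\rceil$, and stop when one candidate remains. As long as $s_{i+1}>1$, we have $B_{i+1}\ge\gamma B_i^{3/2}/(4i^3)$. Therefore
\[
\log B_{i+1}\ge\Big(\frac32\Big)^i\Big(\log B_1-\sum_{l\ge1}\Big(\frac23\Big)^l\log\frac{4l^3}{\gamma}\Big)
\ge\frac12\Big(\frac32\Big)^i\log B_1
\]
for large $C_1$. Since $B_{i+1}\le D\le sB_1$, there are at most $\log_{3/2}(1+\log s/\log B_1)+3$ steps. Finally, $\log B_1\ge c(\gamma)\log(2+d^2/s)$.
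\end{proof}

\subsection{Structure in an arbitrary dictionary}

\begin{lemma}\label{lem:ramsey}
For $r\ge2$, $\theta\in(0,1)$ and $H\ge1$ there is $R$ such that any $R$ points with separation $d$ contain $r$ points of one of two types:
\begin{itemize}
\item \emph{spread:} $\|\sum_jc_ju_j\|^2\ge(1-\theta)(d^2/2)\sum_jc_j^2$ whenever $\sum_jc_j=0$;
\item \emph{distant:} all pairwise distances exceed $Hd$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide $[d^2,H^2d^2]$ into intervals of length at most $\theta d^2/r$. Color each pair by the interval containing its squared distance, with one extra color for larger distances. Ramsey's theorem gives $r$ points whose pairs have one color. If they are not distant, their squared distances lie in $[D,D+\theta d^2/r]$ for some $D\ge d^2$. For $\sum_jc_j=0$,
\[
\Big\|\sum_jc_ju_j\Big\|^2=-\frac12\sum_{i\ne j}c_ic_j\|u_i-u_j\|^2
\ge\frac D2\sum_jc_j^2-\frac{\theta d^2}{2r}\Big(\sum_j|c_j|\Big)^2 .
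\]
Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Screening a large dictionary}

\begin{lemma}\label{lem:screen}
For $\epsilon,\gamma\in(0,1)$ there is $C$ with the following property. Let $\nu_1,\dots,\nu_m$ be points in a Euclidean space, and let $1\le s\le m$ be an integer. A list of size at most $s+C\log(em)$ with miss probability at most $\gamma$ can be formed in either of these cases:
\begin{itemize}
\item[(a)] the separation is $\sqrt{2\omega}$, and we observe $\ip{g_t}{\nu_J}+\xi_t$ for $k$ known independent standard Gaussian rows $g_t$, where
\[
k\ge(1+\epsilon)\frac{2\log(m/s)}{\log(1+\omega)}+C\Big(1+\frac1\omega\Big);
\]
\item[(b)] we observe all of $\nu_J+\sN(0,I)$, and the separation $d'$ satisfies $d'^2/4\ge(1+\epsilon)\log(m/s)+C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\omega$ above some $\omega_1(\epsilon)$ we have $(1+\epsilon)\log(1+\omega/2)\ge\log(1+\omega)$. The claim then follows from \eqref{eq:pair} and Markov's inequality.

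For $\omega\le\omega_1$, group the rows into blocks of length $h=\lceil1/\omega\rceil$. The number $\kappa=\frac h2\log(1+\omega)$ lies between $\frac12\log2$ and $\frac12(1+\omega_1)$. Let $P_j$ be the density of one block, consisting of its rows and outputs, given $J=j$. Densities are taken with respect to the law of the rows times Lebesgue measure. Fix $\theta\in(0,1/4)$ with $(1-3\theta)^{-1}\le1+\epsilon$.

We claim that for some $R=R(\epsilon)$ and \emph{every} probability density $Q$, fewer than $R$ indices violate
\begin{equation}\label{eq:renyi}
\int P_j^{1-\theta}Q^\theta\le e^{-\theta(1-3\theta)\kappa}.
\end{equation}
By Lemma~\ref{lem:ramsey}, it suffices to prove \eqref{eq:renyi} on average over any $r$ spread or distant points, for suitable $r$ and $H$.

Suppose the points are spread, and let $q=1/(1-\theta)$. By H\"older's inequality the average is at most $\|r^{-1}\sum_jP_j^{1-\theta}\|_q$. This norm is unchanged by a common translation of the $r$ projected points in $\R^h$. The spread condition compares their covariance with that of independent points. Up to a common translation, they therefore have the law of $X_j+X'_j$, where the $X_j$ are independent $\sN(0,(1-\theta)\omega I_h)$ vectors and $(X'_j)_j$ is independent of them.

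Condition on $(X_j')_j$ and put $W_j(y)=\varphi_h(y-X_j-X_j')^{1-\theta}$, where $\varphi_h$ is the standard Gaussian density. Then $\|W_j\|_q=1$, and a Gaussian integral gives
\[
\|\E W_j\|_q=\big(1+(1-\theta)^2\omega\big)^{-\theta h/2}\le e^{-\theta(1-2\theta)\kappa}.
\]
Independent centered variables satisfy $\E|\sum_jV_j|^q\le2\sum_j\E|V_j|^q$ for $1\le q\le2$ \cite{vbe}. Apply this to $W_j(y)-\E W_j(y)$ and integrate over $y$ to obtain
\[
\Big\|\frac1r\sum_jW_j\Big\|_q\le e^{-\theta(1-2\theta)\kappa}+4r^{-\theta}.
\]
For large $r$ this is below the right side of \eqref{eq:renyi}, uniformly in $\kappa$.

Suppose instead that the points are distant, and let $\Gamma_j$ be their maximum likelihood regions. By \eqref{eq:pair} and $h\omega\ge1$, we have $P_j(\Gamma_j^c)\le r(1+H^2/2)^{-1/2}$. H\"older's inequality gives
\[
\int P_j^{1-\theta}Q^\theta\le Q(\Gamma_j)^\theta+P_j(\Gamma_j^c)^{1-\theta}.
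\]
For large $H$ the average is at most $2r^{-\theta}$. This proves the claim.

Now observe $T$ blocks. Let $Q_t$ be the predictive density of block $t$, and let $\pi$ be the final posterior, both computed under the uniform prior. Let $B$ be the set of indices that violate \eqref{eq:renyi} for some $Q_t$. The list $B\cup\{j:\pi(j)\ge1/s\}$ has size at most $RT+s$. Each $Q_t$ is determined by the earlier blocks, and $m\pi(j)$ is the product of the ratios $P_j/Q_t$. Given $J=j$, iterated conditioning yields
\[
\E\big[(m\pi(j))^{-\theta}\ind{j\notin B}\big]\le e^{-\theta(1-3\theta)\kappa T}.
\]
The miss probability is thus at most $(m/s)^\theta e^{-\theta(1-3\theta)\kappa T}$. Taking
\[
T=\Big\lceil\frac{\log(m/s)+\theta^{-1}\log(1/\gamma)}{(1-3\theta)\kappa}\Big\rceil
\]
proves (a).

(b) Consider $k$ Gaussian rows of variance $(1-\epsilon/8)/k$. As $k\to\infty$, their load is at most $1$ with probability tending to $1$. Theorem~\ref{thm:white} simulates their outputs from the observed vector. Apply (a) with $\epsilon/2$, $\gamma/2$ and $\omega=(1-\epsilon/8)d'^2/(2k)$, for large $k$.
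\end{proof}

\subsection{Screening a small dictionary}

\begin{lemma}\label{lem:elim}
Let $\delta,\eta\in(0,1)$ and $\gamma\in(0,1/10)$. Suppose that $m\le N$, and that $d$ and $1/\rho$ are large in terms of $\delta,\eta,\gamma$. Then a policy with load at most $1-\gamma$ and at most
\[
(1+6\gamma)\big(2\log(1/\delta)+5\gamma\big)/\rho
\]
rows returns a list of size at most $\eta m$, with miss probability at most $\delta+\gamma$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time that a random walk from $0$ with $\sN(-\gamma^2/2,\gamma^2)$ steps falls to $\log\delta$ or below. The Gaussian mean excess is decreasing, so the expected overshoot is at most $\gamma$. Wald's identity gives $\gamma^2\E\tau\le2\log(1/\delta)+2\gamma$. Choose $T$ with $\PP(\tau>T)\le\eta/4$, and set
\[
q_i=\PP(\tau>i)+\min(\eta/4,1/T),\qquad 0\le i\le T.
\]
Next choose $r$ large and then $H$ large. Repeated use of Lemma~\ref{lem:ramsey}, with $\theta=\gamma$, divides all but at most $R$ targets into spread or distant groups of size $r$. The leftover targets go on the final list.

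We take $T$ batches, and allow each group at most $q_ir$ survivors after batch $i$. The matrix $A_i$ of batch $i$ has
\[
k_i=\big\lceil(1+6\gamma)\gamma^2q_{i-1}/\rho\big\rceil
\]
Gaussian rows of variance $v_i=(1-2\gamma)/(q_{i-1}m)$. They are drawn on the span of all differences between survivors of a common group, which has dimension at most $q_{i-1}m$. Since $\sum_{i<T}q_i\le\E\tau+1$, the total number of rows is as stated for small $\rho$. The final list has size at most $q_Tm+R\le\eta m$, because $m=d^2/(2\rho)$ is large. Note also that
\begin{equation}\label{eq:kv}
(1-\gamma)^2k_iv_i\,d^2/2\ge\gamma^2.
\end{equation}

\emph{Load.} As $d,1/\rho\to\infty$, every ratio $k_l/(q_im)$ tends to zero. Hence $\|A_i\|^2\le1-2\gamma+o(1)$ in probability. For $l<i$, given the past, the restriction of $A_i$ to the row space of $A_l$ has expected norm at most $\sqrt{v_i}(\sqrt{k_i}+\sqrt{k_l})=o(1)$. So $\|A_iA_l^T\|\to0$ in probability. Since $T$ is fixed, the total load is at most $1-\gamma$ with probability tending to $1$.

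\emph{Distant groups.} Keep only the member that best fits the first batch. If $J$ is in the group, \eqref{eq:pair} and \eqref{eq:kv} bound the miss probability by $r(1+\gamma^2H^2/2)^{-1/2}\le\gamma/2$.

\emph{Spread groups.} Let $S$ be the group's survivors before batch $i$. Their differences span fewer than $r$ dimensions, and $k_i\to\infty$. By \eqref{eq:kv}, with probability tending to $1$,
\[
\Big\|\sum_{j\in S}c_jA_iu_j\Big\|^2\ge\gamma^2\sum_{j\in S}c_j^2\qquad\text{whenever }\sum_{j\in S}c_j=0.
\]
Discard the group if this fails. Otherwise fix $j_0\in S$. There is a linear contraction $W$ into $\R^S$ that maps $A_i(u_j-u_{j_0})$ to $\gamma(e_j-e_{j_0})$ for all $j\in S$. From the batch output $y$ and a fresh standard Gaussian $\xi'$, form
\[
X=W(y-A_iu_{j_0})+\gamma e_{j_0}+(I-WW^T)^{1/2}\xi'.
\]
If $J\in S$, then $X\sim\sN(\gamma e_J,I)$ given the past and $A_i$. Add $\gamma X_j-\gamma^2/2$ to the score of $j$, which starts at $0$, and remove $j$ when its score is at most $\log\delta$. Discard the group if it has more than $q_ir$ survivors.

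Consider the group containing $J$. Until a miss occurs, its scores are independent random walks. The score of $J$ has $\sN(\gamma^2/2,\gamma^2)$ steps, so the exponential of minus this score is a martingale. It therefore reaches $\log\delta$ with probability at most $\delta$. Each other member survives batch $i$ with probability $\PP(\tau>i)$. For large $r$, Chebyshev's inequality shows that some quota is exceeded with probability at most $\gamma/2$. Adding the failure probabilities proves the lemma.
\end{proof}

\subsection{Completion of the proof}

Choose $\gamma$ small in terms of $\epsilon$ and $\delta$. Screening is allowed load $1-\gamma$ and contraction is allowed load $\gamma$, so Theorem~\ref{thm:white} applies. If contraction starts from $s$ candidates, the decision stage takes at most $C(1+s/d^2)$ further measurements of $x$. By \eqref{eq:final}, it remains to bound the miss probability by $\delta$.

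\emph{Suppose $m\ge C_2N$}, with $C_2$ large. Put
\[
k=\Big\lceil\Big(1+\frac\epsilon2\Big)\frac{2\log(m/N)}{\log(1+\rho)}+C'\Big(1+\frac1\rho\Big)\Big\rceil
\]
with $C'$ large. If $k>N$, measure all of $x$. Otherwise let $c_1=c_1(\gamma)$ be small.

If $k\le c_1N$, use $k$ Gaussian rows of variance $(1-2\gamma)/N$. Their load is at most $1-\gamma$ except with probability $\gamma$, and Lemma~\ref{lem:screen}(a) applies with $\omega=(1-2\gamma)\rho$.

If $c_1N<k\le N$, use $\sqrt{1-\gamma}\,U$, where $U$ has $k$ uniformly random orthonormal rows. For fixed $u$, the event $\|Uu\|^2<(1-\gamma)(k/N)\|u\|^2$ has probability at most $e^{-k\gamma^2/4}$ \cite{dg}. Since $\log m\le cN$, except with probability $\gamma$ the projected dictionary has squared separation $2(1-\gamma)^2k\rho$. Lemma~\ref{lem:screen}(b) then applies.

In both cases take $s=N$ and accuracy $\epsilon/4$ in that lemma. We obtain a list of size at most $2N$ with miss probability at most $2\gamma$. The $2N$ most probable targets under the actual prior form a list that is at least as good, and this list is easy to compute. Now apply Lemma~\ref{lem:contract}. The total number of measurements is at most
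\[
(1+\epsilon/2)K_0+K_1+C''(1+1/\rho),
\]
where $C''$ does not depend on $C_2$. Since $K_0\ge2\log(C_2)/\rho$, we have $C''/\rho\le\epsilon K_0/2$ for large $C_2$.

\emph{Suppose $m\le N$ and $\rho$ is small.} Apply Lemma~\ref{lem:elim} with $\delta-2\gamma$ in place of $\delta$, and then Lemma~\ref{lem:contract}. Choose $\eta$ so small that contraction and decision cost at most $\gamma/\rho+K_1+C$. Since $K_0\ge2\log(1/\delta)/\rho$, the total is at most $(1+\epsilon)K_0+K_1+C$.

\emph{In the remaining cases} $m<C_2N$. Lemma~\ref{lem:contract} with $s=m$ gives a total of $K_1+C(1+1/\rho)$. This is always at most $CK_0+K_1+C$, and it is $K_1+O(1)$ when $\rho$ is bounded below.

The groups in Lemma~\ref{lem:elim} are found by searching sets of bounded size. All other steps are linear algebra, likelihood evaluation and sorting. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

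We condition on the policy's randomness and use Theorem~\ref{thm:white} to work in model \eqref{eq:white} with orthonormal or zero rows. The prior is uniform, $\pi_t$ is the posterior after $t$ rows, and $L=m/n$. A policy that stops early may be extended arbitrarily. We first bound the cost of the last measurements, and then the cost of the first ones.

\subsection{The last measurements}

\begin{lemma}\label{lem:last}
Suppose that for all unit vectors $a$ and nonempty sets $S$,
\begin{equation}\label{eq:frame}
\sum_{j\in S}\ip{a}{u_j}^2\le50\rho\Big(n+|S|\log\frac{em}{|S|}\Big).
\end{equation}
Suppose also that every policy has $\PP(\pi_k(J)\le x_0/n)\ge\delta+3\gamma$, where $x_0\ge1$ and $\gamma>0$. If $n$ is large in terms of $x_0$ and $\gamma$, then error at most $\delta$ requires
\[
K\ge k+K_1-\frac{3\log\log(eL)}{\log(2+\rho)}-C(x_0,\gamma).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=(2+\rho)\log(eL)$, and let $1\le x\le n$. Consider one measurement $y=\ip{a}{u_J}+\xi$, which changes the posterior from $\pi$ to $\pi'$. Apply \eqref{eq:frame} to the $\lceil n/x\rceil$ largest values of $\ip{a}{u_j}^2$. This gives
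\[
1+\sum_{j:\,\pi(j)\le x/n}\pi(j)\ip{a}{u_j}^2\le1+50\rho\big(x+2\log(eLx)\big)\le150x\Lambda .
\]
For $\beta\in(0,1)$ put $w=\sqrt{150x\Lambda/\beta}$. By Markov's inequality applied to the signal and the noise, the event $\{\pi(J)\le x/n,\ |y|>2w\}$ has probability at most $\beta$.

Let $f$ be the predictive density of $y$. The event $\{|y|\le2w,\ f(y)<\beta/(4w)\}$ also has probability at most $\beta$. Since $\pi'(J)\le\pi(J)/f(y)$,
\[
\PP\big(\pi(J)\le x/n,\ \pi'(J)>x'/n\big)\le2\beta,\qquad x'=4\beta^{-3/2}x\sqrt{150x\Lambda}.
\]
Iterate from $x_0$, using $\beta=\gamma/(4t^2)$ at step $t$. The resulting increasing thresholds satisfy
\[
\log(x_t\Lambda)\le(3/2)^t\big(\log(x_0\Lambda)+C(\gamma)\big).
\]
If $x_t\le\gamma n$, then $\PP(\pi_{k+t}(J)\le\gamma)\ge\delta+2\gamma$. Any decision at time $k+t$ has $\PP(\widehat J=J,\ \pi_{k+t}(J)\le\gamma)\le\gamma$, so its error exceeds $\delta$. This applies to $t=0$ and to every $t$ with
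\[
(3/2)^t\le\frac{\log(\gamma n)}{\log(x_0\Lambda)+C(\gamma)}.
\]
The stated bound follows, using $\log_{3/2}(1+v)\le3v$ for $v=\log\log(eL)/\log(2+\rho)$.
\end{proof}

\subsection{Orthogonal dictionaries}

Let $m\le N$ and $u_j=(d/\sqrt2)e_j$. Then $\sum_j\ip{a}{u_j}^2\le\rho m$ for unit $a$, so \eqref{eq:frame} holds. Put $k=\lfloor(1-\epsilon)2\log(1/\delta)/\rho\rfloor$. Let $\PP_j$ be the law of the first $k$ outputs given $J=j$, and let $\PP_0$ be their law when the signal is zero. The chain rule for relative entropy gives
\[
\frac1m\sum_jD(\PP_0\|\PP_j)\le k\rho/2.
\]
For $\eta<1/2$, the list $\{j:\pi_k(j)>1/(\eta m)\}$ has at most $\eta m$ members. Let $q$ be its miss probability and $h_2$ the binary entropy. Data processing and joint convexity give
\[
(1-\eta)\log(1/q)-h_2(\eta)\le k\rho/2.
\]
For small $\eta$, this forces $q\ge\delta^{1-\epsilon/2}>\delta$. Apply Lemma~\ref{lem:last} with $x_0=1/\eta$ and $L=1$. Since $K_0\le2\log(1/\delta)(1+1/\rho)$, this proves the theorem for $m\le N$.

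For $N<m<CN$, use $N$ orthogonal signatures and add distant ones with prior probability zero. The same argument gives $K\ge cK_0+K_1-C$.

\subsection{Gaussian dictionaries}

The policy is chosen after the dictionary is drawn, so the next lemma must hold for all policies at once.

\begin{lemma}\label{lem:gauss}
Fix $\epsilon,\gamma\in(0,1)$, and let $L=m/N$ be large in terms of them. Let the $u_j$ be independent $\sN(0,\omega I_N)$ vectors, and let
\[
k\le(1-\epsilon)\frac{2\log L}{\log(1+\omega)}.
\]
With probability at least $1-\gamma$ over the dictionary, every policy has $\PP(\pi_k(J)\le1/N)\ge1-\gamma$.
\end{lemma}

\begin{proof}
We may assume $1\le k\le N$. Below, $o(1)$ refers to $L\to\infty$, uniformly in the other parameters and in the policy. Fix a small $\eta>0$ and put $\Theta=L^{1-\epsilon/2}$.

Let $Q$ be the law under which the policy is fed independent $\sN(0,1+\omega)$ outputs. Write $y\in\R^k$ for the outputs and $A=A(y)$ for the matrix of rows. The likelihood ratio of a signal $u$ with respect to $Q$ is $\ell(u)$, where
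\[
\log\ell(u)=\ip{A^Ty}{u}-\frac{\|Au\|^2}2-\frac{\omega\|y\|^2}{2(1+\omega)}+\frac k2\log(1+\omega).
\]
If $k\le L^{\epsilon/8}$, put $\tilde\ell=\ell$. Otherwise define $\tilde\ell$ by replacing $\|Au\|^2$ with $k\omega$.

\emph{Step 1: $\tilde\ell$ approximates $\ell$.} Let $s=\lceil NL^{\epsilon/4}\rceil$. We show that, with probability $1-o(1)$, for all $A$ and $y$,
\begin{equation}\label{eq:approx}
|\log\ell(u_j)-\log\tilde\ell(u_j)|\le\eta\quad\text{for all but $2s$ indices $j$.}
\end{equation}
Only the case $k>L^{\epsilon/8}$ needs proof. There $\omega\le1$ and $k\omega\le4\log L$.

For a set $S$ of size $s$, let $G_S$ have columns $u_j/\sqrt\omega$, $j\in S$. Consider the maximum and the minimum of $\|AG_S\|_F$ over all $A$ with $k$ orthonormal rows. Both are $1$-Lipschitz in $G_S$, and their means lie between $\sqrt k(\sqrt s-\sqrt N)$ and $\sqrt k(\sqrt s+\sqrt N)$. There are at most $(em/s)^s$ sets $S$. Except with probability $2e^{-s}$, therefore,
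\[
\Big|\frac{\|AG_S\|_F}{\sqrt{ks}}-1\Big|\le\beta:=\sqrt{\frac Ns}+2\sqrt{\frac{\log(em/s)}k}
\]
for all $A$ and $S$. Hence fewer than $s$ of the numbers $\|Au_j\|^2$ exceed $k\omega(1+\beta)^2$, and fewer than $s$ are below $k\omega(1-\beta)^2$. Since $k\omega\beta=o(1)$, this proves \eqref{eq:approx}.

\emph{Step 2: the dictionary behaves like its distribution.} Consider the sets $\{u:v<\tilde\ell(u)\le\Theta\}$, as $A$, $y$ and $v$ vary. If $k\le L^{\epsilon/8}$, they have the form $\{c_1\le\|y-Au\|^2<c_2\}$. Otherwise they are slabs. A family defined by boundedly many polynomial inequalities of bounded degree has VC dimension at most a constant times its number of real parameters \cite{gj}. In both cases, the VC dimension is therefore at most $V=CNL^{\epsilon/8}$.

Let $\mu=\sN(0,\omega I)$ and let $\widehat\mu$ be the empirical law of the dictionary. The relative VC inequality \cite[Theorem 5.1]{bbl} states that, with probability at least $1-\gamma/2$, every set $B$ in the family satisfies
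\[
\mu(B)-\widehat\mu(B)\le2\sqrt{\mu(B)\Delta},\qquad
\Delta=\frac{V\log(2em/V)+\log(8/\gamma)}m.
\]
Thus $\widehat\mu(B)\ge(1-\eta)\mu(B)-\Delta/\eta$. Integrate over $0<v<\Theta$ and use $\Theta\Delta=o(1)$. For all $A$ and $y$,
\begin{equation}\label{eq:vc}
\int\tilde\ell\,\ind{\tilde\ell\le\Theta}\,d\widehat\mu\ge(1-\eta)\int\tilde\ell\,\ind{\tilde\ell\le\Theta}\,d\mu-o(1).
\end{equation}

\emph{Step 3: comparison with a Gaussian signal.} Fix a dictionary satisfying \eqref{eq:approx} and \eqref{eq:vc}, and fix any policy. Let $\PP'$ be the law obtained by running that policy on a fresh signal $u\sim\mu$. Change measure to $Q$, apply \eqref{eq:approx} and \eqref{eq:vc}, and change measure to $\PP'$. Since $s\Theta/m=o(1)$,
\begin{align*}
\PP\big(\ell(u_J)\le e^\eta\Theta\big)
&=\E_Q\int\ell\,\ind{\ell\le e^\eta\Theta}\,d\widehat\mu\\
&\ge e^{-\eta}(1-\eta)\,\E_Q\int\tilde\ell\,\ind{\tilde\ell\le\Theta}\,d\mu-o(1)\\
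&\ge e^{-2\eta}(1-\eta)\,\PP'\big(\ell\le e^{-\eta}\Theta,\ |\log\ell-\log\tilde\ell|\le\eta\big)-o(1).
\end{align*}
The rows are orthonormal, so under $\PP'$ the numbers $\ip{a_t}{u}$ are independent $\sN(0,\omega)$ variables, independent of the noise. Hence $\log\ell(u)$ has mean $\frac k2\log(1+\omega)\le(1-\epsilon)\log L$ and variance $k\omega/(1+\omega)\le2\log L$. When $k>L^{\epsilon/8}$, the variable $\|Au\|^2$ has mean $k\omega$ and variance $2k\omega^2=o(1)$. By Chebyshev's inequality, the last probability in the display is $1-o(1)$.

Finally, $m^{-1}\sum_j\ell(u_j)$ is the density of the actual output law with respect to $Q$. It is therefore below $\eta$ with probability at most $\eta$. With probability $1-O(\eta)-o(1)$,
\[
\pi_k(J)=\frac{\ell(u_J)}{\sum_j\ell(u_j)}\le\frac{e^\eta\Theta}{\eta m}\le\frac1N .\qedhere
\]
\end{proof}

To finish the proof for $m\ge CN$, take $\omega=(1+\epsilon/4)\rho$. Each $\|u_i-u_j\|^2/(2\omega)$ is a $\chi^2_N$ variable. Since $\log m\le cN$, the dictionary has separation $d$ except with probability $\epsilon/3$.

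A union bound also shows that, except with probability $1/m$, every set $S$ of every size $s$ satisfies
\[
\|G_S\|\le\sqrt N+\sqrt s+\sqrt{6s\log(em/s)}.
\]
This implies \eqref{eq:frame}. Apply Lemma~\ref{lem:gauss} with $\epsilon/4$ in place of $\epsilon$, a small $\gamma$, and the largest permitted $k$. Then apply Lemma~\ref{lem:last} with $x_0=1$. We obtain
\[
K\ge\Big(1-\frac\epsilon2\Big)\frac{2\log L}{\log(1+\rho)}+K_1-\frac{3\log\log(eL)}{\log(2+\rho)}-C.
\]
For large $L$ this is at least $(1-\epsilon)K_0+K_1-C$. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Suppose that $d^2\ge(4+\epsilon)\log m$. We first show that $\Pf\to0$ uniformly as $m\to\infty$. Put $\theta=\epsilon/20$. By Theorem~\ref{thm:white}, the vector $x$ yields observations of $\sqrt{1-\theta}\,u_J$ and $\sqrt\theta\,u_J$ in independent standard Gaussian noise. By Lemma~\ref{lem:screen}(b) with $s=1$, the first gives a list of size $O(\log m)$ with any prescribed miss probability. The second identifies $J$ within that list, except with probability $O(\log m)\,e^{-\theta d^2/8}=o(1)$.

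Now apply Theorem~\ref{thm:upper} with $\epsilon/3$ and $\delta^{1+\epsilon/3}$ in place of $\epsilon$ and $\delta$. For large $m$ the error is at most $\delta$, which gives the upper bounds. Theorem~\ref{thm:lower} gives the lower bounds.

Suppose instead that $d^2\le(4-\epsilon)\log m$. Since $\log m\le cN$, a Gaussian draw gives a dictionary with separation $d$ and $\|u_j\|^2\le(1+\epsilon/8)d^2/2$ for all $j$. Use the uniform prior. Given $J$, the log-likelihood ratio $Y$ of the true target against a signal-free scene has law $\sN(\|u_J\|^2/2,\|u_J\|^2)$, with mean at most $(1-\epsilon/8)\log m$. By a change of measure, every decision based on $x$ satisfies
\[
\PP(\widehat J=J)\le\eta+\PP\big(Y>\log(\eta m)\big)=\eta+o(1)
\]
for each fixed $\eta>0$. Hence $K^*=\infty$ for large $m$. \qed

\end{document}
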